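# The cost of uniformly small bias in causal inference with high-dimensional nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double selection has been motivated by the guarantee that its bias is $o(n^{-v})$ uniformly over a class of data generating processes, with $v=1/2$. We ask how large $v$ can be, and what each value costs in variance. We answer this exactly, over all estimators of the average causal effect, in a Gaussian model with a sparse logistic propensity score, sparse linear outcomes and $p/n\to\kappa$. With balanced, homoscedastic arms and a constant effect, the efficient variance must be multiplied by $1$ for $v<1$, by $1+\kappa$ for $1\le v<3/2$, and by $1/(1-\kappa)$ for every $v\ge3/2$. Beyond bias $n^{-3/2}$, sparsity is therefore of no use, even if each model has only one nonzero coefficient. For $p\ge n$, no estimator with variance of order $1/n$ passes this barrier. If the precision matrix of the covariates is also sparse, the barrier disappears and the factor is $1+\kappa+\dots+\kappa^{\lfloor 2v\rfloor-1}$.

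## 1. Introduction

Adjusting for covariates chosen from the data can leave a bias that is negligible at each fixed data generating process (DGP) but dominates along worst-case sequences (Leeb and Pötscher, 2005). Double selection and doubly robust estimation repair this (Belloni et al., 2014; Farrell, 2015). They pay in variance, because they retain instruments.

Moosavi, Häggström and de Luna (2021), hereafter MHL, proposed to study the uniform bias as a criterion in its own right. Their Theorem 1 gives conditions under which a post-selection outcome regression estimator has bias $o(n^{-v})$, where the exponent $v$ is left free. Their Corollary 1 obtains $v=1/2$ for double selection. Their simulations, in which the number of covariates $p$ equals the sample size $n$, suggest that this guarantee is fairly cheap.

We determine the price of every other value of $v$. Exponents above $1/2$ do not affect first-order coverage in a single study, but they matter when estimates are combined. Averaging over $L$ studies divides the variance by $L$ and leaves the bias unchanged, so the bias has to be small relative to $(nL)^{-1/2}$.

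Let $p/n\to\kappa$. With balanced, homoscedastic arms and a constant effect, the smallest possible ratio of the variance to the efficient variance is as follows.

| Uniform bias $o(n^{-v})$ | Unstructured covariance matrix | Sparse precision matrix |
|---|---|---|
| $1/2\le v<1$ | $1$ | $1$ |
| $1\le v<3/2$ | $1+\kappa$ | $1+\kappa$ |
| $v\ge 3/2$ | $1/(1-\kappa)$; infinite if $\kappa\ge1$ | $1+\kappa+\dots+\kappa^{\lfloor2v\rfloor-1}$ |

The main finding is the jump at $v=3/2$. The factor $1/(1-\kappa)$ is that of least squares with all $p$ covariates. A bias of $o(n^{-3/2})$ over models with a single relevant covariate thus costs as much as exact unbiasedness without any sparsity. In contrast, with a sparse precision matrix and $p=n$, the factor is just $\lfloor 2v\rfloor$.

Earlier work is reviewed in Section 2. The model and results are in Section 3, and estimators attaining the bounds are in Section 4. Section 5 discusses the scope of the results, and the proofs are collected in an appendix.

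## 2. Uniform bias and its cost: a review

### 2.1 Lower bounds

Variance bounds for unbiased estimators that go beyond Cramér–Rao originate with Bhattacharyya (1946) and Barankin (1949). We use Barankin's device of testing an estimator against signed mixtures of likelihood ratios. Jung et al. (2014) apply this theory to sparse regression with a fixed design and a prescribed bias function.

When the bias is only bounded, Low (1995) solves the trade-off for linear functionals in Gaussian white noise. Derumigny and Schmidt-Hieber (2023) give general inequalities and apply them to the estimation of an entire sparse vector. For one coefficient of a sparse regression, Janková and van de Geer (2018) prove the Cramér–Rao bound for asymptotically unbiased estimators, which corresponds to the first row of the table.

Cai and Guo (2017) and Javanmard and Montanari (2018) show that an unknown design limits the accuracy of inference. Their bounds concern total error or interval length, and improve on $n^{-1/2}$ only when the sparsity is at least of order $\sqrt n/\log p$. In our regime the sparsity may be fixed and efficient estimators exist, so bounds on total error cannot detect the costs in the table.

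### 2.2 Bias correction

Higher-order influence functions reduce bias through U-statistics (Robins et al., 2008); related statistics appear in Kong and Valiant (2018). The triple lasso of Chetverikov et al. (2026) removes second-order bias using an estimated precision matrix. These authors note that the full correction has noise of order $\sqrt p/n$, and they sparsify it. Chernozhukov and Shi (2026) correct along a few learned directions. They also report that Escanciano and Terschuur characterise the minimum variance cost of exact second-order orthogonality for a given dictionary. At the other extreme, least squares with all covariates is unbiased, and Kolesár et al. (2023) quantify its efficiency loss relative to methods based on sparsity.

Thus $1+\kappa$ and $1/(1-\kappa)$ are familiar as variance factors of particular procedures. What appears to be new is that a uniform bias requirement forces them on every estimator, together with the exponents at which this happens. We also attain the second row of the table without any estimable structure in the covariance matrix.

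## 3. Cost of uniform bias of a given order

### 3.1 Model

We observe $n$ independent copies of $(X,T,Y)$, where $T$ is a binary treatment and $Y=Y(T)$. The target is $\tau=E\{Y(1)-Y(0)\}$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms.

**Assumption 1 (Gaussian model).** For $t=0,1$,
$$
\mathbb P(T=t)=\pi_t,\qquad X\mid T=t\sim N_p(\mu_t,\Sigma),\qquad Y(t)=\alpha_t+\eta_t'X+\epsilon_t,
$$
where $\epsilon_t\sim N(0,\sigma_t^2)$ and $(\epsilon_0,\epsilon_1)$ is independent of $(T,X)$.

Put $\Omega=\Sigma^{-1}$, $\delta=\mu_1-\mu_0$ and $\gamma=\Omega\delta$. There is no unobserved confounding, and the propensity score is logistic with slope $\gamma$.

**Assumption 2 (Dimension and sparsity).** $p/n\to\kappa\in(0,\infty)$ and $1\le s=n^{o(1)}$.

Fix $K>2$. Let $\mathcal P_n$ be the set of DGPs satisfying Assumption 1 such that

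- each of $\gamma,\eta_0,\eta_1$ has at most $s$ nonzero entries;
- $|\gamma|,|\eta_0|,|\eta_1|,|\tau|\le K$;
- $\pi_t$, $\sigma_t^2$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

Let $\mathcal Q_n\subset\mathcal P_n$ be the subclass in which each row of $\Omega$ has at most $s$ nonzero entries.

Let $J$ be the union of the supports of $\gamma,\eta_0,\eta_1$. This is the set that double selection aims at. A sequence $P_n\in\mathcal P_n$ is *interior* if $|J|\le s-1$ and the bounds above hold with a fixed $K'<K$. An example, available even for $s=1$, is a balanced randomised experiment with $\Sigma=I$, $\sigma_t=1$, no effect and no relevant covariates.

Define
$$
\Delta^2=\gamma'\Sigma\gamma,\qquad D=\frac1{\pi_0\pi_1}+\Delta^2,\qquad \omega=\sum_t\frac{\sigma_t^2\pi_{1-t}^2}{\pi_t},
$$
$$
V_0=\operatorname{Var}\{(\eta_1-\eta_0)'X\}+\sum_t\frac{\sigma_t^2}{\pi_t}+\omega\Delta^2,\qquad V_1=\omega D .
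$$
The quantity $V_0$ is the asymptotic variance of the outcome regression estimator that adjusts for exactly $J$. Instruments enter it through $\Delta^2$. We measure the excess over $V_0$ by
$$
\operatorname{Cost}(\hat\tau,P)=\{n\operatorname{Var}_P(\hat\tau)-V_0\}/V_1 .
$$
If $\pi_1=1/2$, $\sigma_0=\sigma_1=\sigma$ and $\eta_0=\eta_1$, then $V_0=V_1=\sigma^2(4+\Delta^2)$. The table in Section 1 reports $1+\operatorname{Cost}$ in this case.

### 3.2 Results

**Theorem 1.** *Fix $v\ge1/2$ and let*
$$
c(v)=\begin{cases}0,& 1/2\le v<1,\\ \kappa,&1\le v<3/2,\\ \sum_{r\ge1}\kappa^r,& v\ge 3/2.\end{cases}
$$

*(i) Suppose $\sup_{P\in\mathcal P_n}|E_P\hat\tau-\tau|=o(n^{-v})$. Let $P_n$ be interior, and if $1\le v<3/2$ suppose also that its precision matrix satisfies $\sum_{l,j}|\Omega_{lj}|=O(n^v)$. Then $\liminf\operatorname{Cost}(\hat\tau,P_n)\ge c(v)$.*

*(ii) If $c(v)<\infty$, there is an estimator with bias $o(n^{-v})$ uniformly over $\mathcal P_n$ and $\limsup\sup_{P\in\mathcal P_n}\operatorname{Cost}(\hat\tau,P)\le c(v)$.*

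The extra condition in (i) holds for $\Sigma=I$. Hence $c(v)$ is the exact best uniform cost for every $v$. For $v\ge3/2$ it is paid at every interior sequence, whatever the covariance matrix.

**Theorem 2.** *Fix $v\ge1/2$ and let $c^*(v)=\sum_{r=1}^{\lfloor2v\rfloor-1}\kappa^r$.*

*(i) Suppose $\sup_{P\in\mathcal Q_n}|E_P\hat\tau-\tau|=o(n^{-v})$. If $P_n$ is interior with $\Sigma=I$ and $|J|\le s-2v$, then $\liminf\operatorname{Cost}(\hat\tau,P_n)\ge c^*(v)$.*

*(ii) There is an estimator with bias $o(n^{-v})$ uniformly over $\mathcal Q_n$ and $\limsup\sup_{P\in\mathcal Q_n}\operatorname{Cost}(\hat\tau,P)\le c^*(v)$.*

Informally, the thresholds arise as follows. Let covariate $l$ affect the treatment weakly and covariate $j$ affect the outcome weakly. Each of these $p^2$ perturbations imposes a constraint on the estimator, up to an error equal to the worst-case bias $b_n$. Combining the constraints with a matrix $F$ of coefficients gives an error $b_n\sum_{l,j}|F_{lj}|$.

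The identity matrix yields the term $\kappa$ and has $\sum|F_{lj}|\asymp n$. A polynomial of degree $k\ge1$ in the sample covariance matrix yields the term $\kappa^{k+1}$. Its off-diagonal entries are of order $n^{-1/2}$ whatever $k$ is, so $\sum|F_{lj}|\asymp n^{3/2}$ and all remaining terms arrive together. The obstacle is that this $F$ is random, whereas the bias is an unconditional expectation. Lemma 2 in the appendix removes that obstacle.

The first corollary limits the exponent in any uniform version of Theorem 1 of MHL, for any selection rule.

**Corollary 1.** *Let $b_n$ be the worst-case bias of $\hat\tau$ over $\mathcal P_n$.*

*(i) If $n\operatorname{Var}(\hat\tau)\le V_0+o(1)$ along one interior sequence with $\Sigma=I$, then $\liminf nb_n>0$.*

*(ii) If $\kappa\ge1$ and $\operatorname{Var}(\hat\tau)=O(1/n)$ along one interior sequence, then $\liminf n^{3/2}b_n>0$.*

*Both orders are attained up to a factor $n^{o(1)}$.*

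The second concerns averages of separately computed estimates, as used for the debiased lasso by Lee et al. (2017).

**Corollary 2.** *Let $\bar\tau$ be the average of $\hat\tau$ over $L\asymp n^{\ell}$ independent studies of size $n$ from the same DGP, where $\ell>0$ and $\ell\notin\{1,2\}$. Then*
$$
\inf_{\hat\tau}\sup_{P\in\mathcal P_n}\frac{nL\,E_P(\bar\tau-\tau)^2-V_0}{V_1}\longrightarrow c\Big(\frac{1+\ell}2\Big).
$$

## 4. Estimators attaining the bounds

Use the first $\lceil n/\log n\rceil$ observations as a pilot sample and the other $N$ as the main sample. If an arm makes up less than a fraction $1/(2K)$ of either sample, report $0$. Put $\rho_n=n^{-1/2}\log^3n$.

### 4.1 Pilot fits

Let $\check\Sigma$ be the pooled within-arm covariance matrix of the pilot sample. For a vector $c$, consider the Dantzig selector (Candès and Tao, 2007)
$$
\text{minimise }\|x\|_1\quad\text{subject to}\quad\|c-\check\Sigma x\|_\infty\le\rho_n,\quad |x|\le K,
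$$
with output $0$ if the problem is infeasible. Taking $c$ to be the difference between the arm means of $X$ gives $\hat\gamma$. Taking the sample covariance of $X$ and $Y$ in arm $t$ gives $\hat\eta_t$.

For the class $\mathcal Q_n$, the coordinate vectors $c=e_j$ give the columns of an estimate of $\Omega$, as in Cai et al. (2011). Let $\hat\Omega$ be a nearest symmetric matrix to this estimate in the maximum column $\ell_1$ norm.

### 4.2 Weighted outcome regression

In the main sample, let $N_t,\bar x_t,\bar y_t$ be the arm sizes and means. Put
$$
\hat\pi_t=N_t/N,\quad \hat\delta=\bar x_1-\bar x_0,\quad m=N_0N_1/N,\quad \nu=N-2,\quad\lambda=m/\nu,\quad\kappa_n=p/\nu .
$$
Orthonormal contrasts within arm $t$ produce $\nu_t=N_t-1$ pairs $(z_i,\tilde y_i)$, $i\in I_t$. Given the treatments, these pairs are independent of each other and of the arm means, with $z_i\sim N(0,\Sigma)$ and $\tilde y_i=\eta_t'z_i+\epsilon_i$. Let $\hat\Sigma=\nu^{-1}\sum_iz_iz_i'$. All our estimators have the form
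$$
\hat\tau=\bar y_1-\bar y_0-\sum_t\hat\pi_{1-t}\Big\{\hat\delta'\hat\eta_t+\frac1{\nu_t}\sum_{i\in I_t}w_i(\tilde y_i-z_i'\hat\eta_t)\Big\},\tag{4.1}
$$
with one of four choices of weights.

**(a) First-order weights.** $w_i=z_i'\hat\gamma$.

**(b) Second-order weights.** Let $\tilde\Sigma=\hat\Sigma+\lambda\hat\delta\hat\delta'$. Consider the convex set of symmetric matrices $M$ satisfying
$$
\begin{gathered}
\|M\|\le K,\qquad\|\tilde\Sigma M\tilde\Sigma-(1+\kappa_n)\tilde\Sigma\|_{\max}\le\rho_n,\\
|\operatorname{tr}(M\tilde\Sigma)/\nu-\kappa_n|\le\rho_n,\qquad \operatorname{tr}(M\tilde\Sigma M\tilde\Sigma)/\nu\le\kappa_n(1+\kappa_n)+\rho_n .
\end{gathered}\tag{4.2}
$$
Let $M$ be its element of least Frobenius norm, or $0$ if the set is empty. Put
$$
u=\hat\delta-\hat\Sigma\hat\gamma,\qquad\hat\kappa=\lambda\hat\delta'Mu,\qquad w_i=z_i'\{(1+\hat\kappa)\hat\gamma+Mu\}.
$$
The matrix $M$ need not be close to $\Omega$. Replacing estimation by in-sample constraints is an idea of Javanmard and Montanari (2014), used for causal effects by Athey et al. (2018). Here it is applied to pairs of covariates.

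**(c) Exactly balancing weights,** for $\kappa<1$. $w_i=z_i'\hat\Sigma^{-1}\hat\delta$.

**(d) Higher-order weights,** for a fixed $k\ge1$. Following Robins et al. (2008), let $w_i=z_i'w^{(i)}$, where
$$
w^{(i)}=\hat\gamma+\sum_{r=1}^k\operatorname{avg}\Big[\prod_{j=1}^{r-1}(I-\hat\Omega z_{i_j}z_{i_j}')\;\hat\Omega(\hat\delta-z_{i_r}z_{i_r}'\hat\gamma)\Big]
$$
and the average is over distinct $i_1,\dots,i_r$ different from $i$.

**Proposition 1.** *The following bounds on (4.1) hold uniformly over the stated class.*

| Weights | Class | Bias at most | Cost at most, up to $o(1)$ |
|---|---|---|---|
| (a) | $\mathcal P_n$ | $n^{-1+o(1)}$ | $0$ |
| (b) | $\mathcal P_n$ | $n^{-3/2+o(1)}$ | $\kappa$ |
| (c) | $\mathcal P_n$ | $o(n^{-v})$ for every $v$ | $\kappa/(1-\kappa)$ |
| (d) | $\mathcal Q_n$ | $n^{-1-k/2+o(1)}$ | $\kappa+\dots+\kappa^k$ |

Rows (a)–(c) give Theorem 1(ii). Row (a) and row (d) with $k=\lfloor2v\rfloor-1$ give Theorem 2(ii).

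## 5. Discussion

Once the instruments have been paid for, the uniform bias can be reduced almost to $1/n$ at no further first-order cost. Below that level every candidate covariate has a price, including those unrelated to both treatment and outcome. The two costs compound: the instrument term $\omega\Delta^2$ in $V_0$ is multiplied by $1+c(v)$. Below $n^{-3/2}$, sparsity of the outcome and propensity models no longer limits the cost, whereas Theorem 2 shows that structure in the covariate distribution does.

The lower bounds remain valid for any larger class of DGPs, such as a non-Gaussian or approximately sparse class containing ours. The matching upper bounds are proved only under Assumptions 1 and 2. As in the simulations of MHL, the covariates are unbounded, so the propensity score need not be bounded away from $0$ and $1$. The results are asymptotic, and the tolerance $\rho_n$ was chosen for the proofs rather than for finite samples.

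We have not determined the cost inside the $n^{o(1)}$ windows around the thresholds. Nor have we determined the pointwise cost for $1\le v<3/2$ when $\Omega$ violates the condition in Theorem 1(i).

## A. Appendix

### A.1 Proof of Theorems 1(i) and 2(i)

Here $E$ and $\|\cdot\|_2$ refer to the given sequence $P_n$, and $b_n$ is the worst-case bias over the relevant class. Put $\vartheta=\sqrt n(\hat\tau-E\hat\tau)$. Passing to a subsequence, we may assume $\|\vartheta\|_2\le C$, since otherwise there is nothing to prove.

#### First-order constraints

Let $\epsilon=Y-\alpha_T-\eta_T'X$, $\chi_t=\pi_{1-t}/\pi_t$ and $\tilde\epsilon=\chi_T\epsilon$. Define
$$
R=\frac{2T-1}{\pi_T}-\gamma'(X-\mu_T),\qquad
\varphi=(\eta_1-\eta_0)'(X-EX)+\Big\{\frac{2T-1}{\pi_T}-\chi_T\gamma'(X-\mu_T)\Big\}\epsilon .
$$
Direct calculation gives $R=DT-\gamma'X+\text{constant}$, and
$$
ER=0,\quad ER^2=D,\quad E\tilde\epsilon^2=\omega,\quad E\varphi^2=V_0,\quad E(\varphi R\tilde\epsilon)=V_1 .
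$$

**Lemma 1.** *$E(\vartheta\, n^{-1/2}\sum_i\varphi_i)=V_0+o(1)$ and $E(\vartheta\, n^{-1/2}\sum_iR_i\tilde\epsilon_i)=V_1+o(1)$.*

*Proof.* Both $\varphi$ and $R\tilde\epsilon$ have the form $\psi=b'(X_J-EX_J)+\ell(T,X_J)\epsilon$ with $\ell(t,\cdot)$ affine. For $0<h\le1$, tilt the law of $(T,X)$ by $\exp(hn^{-1/2}b'X_J)$ and add $hn^{-1/2}\sigma_t^2\ell(t,X_J)$ to $Y(t)$. This preserves $\gamma$ and $\Sigma$ and keeps $\eta_t$ supported on $J$, so the new DGP is in the class for large $n$.

The change in $\sqrt n\,\tau$ is
$$
h\big[\operatorname{Cov}\{(\eta_1-\eta_0)'X,b'X_J\}+\sigma_1^2E\ell(1,X_J)-\sigma_0^2E\ell(0,X_J)\big]+o(1)=hE(\varphi\psi)+o(1).
$$
As $b_n=o(n^{-1/2})$, the sample likelihood ratio $\mathcal L_h$ satisfies $E(\vartheta \mathcal L_h)=hE(\varphi\psi)+o(1)$. Moreover, $E\mathcal L_h^2=\exp(h^2E\psi^2)+o(1)$ and $E(\mathcal L_hn^{-1/2}\sum\psi_i)=hE\psi^2+o(1)$. Therefore
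$$
\Big\|\mathcal L_h-1-hn^{-1/2}\sum_i\psi_i\Big\|_2^2\le Ch^4+o(1).
$$
Apply Cauchy–Schwarz, divide by $h$, and let $n\to\infty$ and then $h\to0$. ∎

#### Polynomials in the sample covariance matrix as mixtures

Let $q=p-|J|$ and $W=X_{-J}-E(X_{-J}\mid T,X_J)$. Since $\delta=\Sigma\gamma$ with $\gamma$ supported on $J$, this conditional mean does not depend on $T$. Thus $W_l$ is an affine function of $X_l$ and $X_J$. Also $W\sim N_q(0,\Gamma)$ is independent of $(T,X_J,\epsilon)$, and $\Gamma^{-1}$ is a principal submatrix of $\Omega$.

Bold letters denote variables stacked over the sample. The $n\times q$ matrix $Z=\mathbf W\Gamma^{-1/2}$ has independent standard normal entries. Put $S=Z'Z/n$.

We use two standard facts (Bai and Silverstein, 2010, Chapter 3; Kusalik et al., 2007). First, for every polynomial $f$, $q^{-1}\operatorname{tr}f(S)$ converges in $L_2$ to the integral of $f$ under the Marchenko–Pastur law with ratio $\kappa$. Second, the monic orthogonal polynomials $f_k=f_k^{\kappa}$ of this law are given by
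$$
f_0=1,\qquad f_1=x-1,\qquad f_{k+1}=(x-1-\kappa)f_k-\kappa f_{k-1}.
$$
In particular, $f_k$ has squared norm $\kappa^k$ and $f_k(0)=(-1)^k$.

Let $F_k=\Gamma^{-1/2}f_k(S)\Gamma^{-1/2}$. For symmetric $A$, the likelihood ratio that gives the rows of $Z$ covariance matrix $I+A$ is
$$
L_A=\det(I+A)^{-n/2}\exp\big[\tfrac n2\operatorname{tr}\{A(I+A)^{-1}S\}\big].
$$

**Lemma 2.** *Fix $k\ge0$ and a small $h>0$. For large $n$ there are finitely supported signed measures $\Lambda_{lj}$ on the real symmetric matrices with $\|A\|_F\le h$ such that $\tilde F_{lj}=\int L_A\,d\Lambda_{lj}(A)$ satisfies*
$$
E\|\tilde F-F_k\|_F^2\le hn .
$$
*Their total variation $\mathcal M=\sum_{l,j}|\Lambda_{lj}|$ can be bounded as follows.*

*(i) In general, $\mathcal M=O(n^{3/2})$.*

*(ii) If $k=0$, the measures are concentrated at $A=0$ and $\mathcal M\le\sum|\Omega_{lj}|$.*

*(iii) If $k\ge1$ and $\Gamma=I$, there is another choice with $\mathcal M=O(n^{1+k/2})$. For this choice, every $A$ in the support of $\Lambda_{lj}$ vanishes outside a principal block of size $k+1$, and has $(I+A)_{lj}=0$ when $k\ge2$.*

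The proof draws on two known phenomena: weak random spikes cannot be detected consistently (Onatski et al., 2013), and orthogonal polynomials of a random matrix are sums over non-backtracking paths (Feldheim and Sodin, 2010). We prove the versions we need.

*Proof.* For $k=0$, put mass $(\Gamma^{-1})_{lj}$ at $A=0$. This gives (ii), and also (i) because $\mathcal M\le q\|\Gamma^{-1}\|_F$. Now let $k\ge1$.

*Step 1: reduction to Hermite components.* Let $\Pi$ be the $L_2$ projection on the Hermite products of total degree $2k$ in the entries of $Z$. Let $\Pi^*$ be the projection on those products that involve exactly $k+1$ columns. Both act entrywise on matrices.

Define $N_k$ to have zero diagonal and off-diagonal entries
$$
(N_k)_{lj}=n^{-k}\sum\prod_{r=1}^kZ_{i_ra_{r-1}}Z_{i_ra_r},
$$
where the sum is over distinct rows $i_1,\dots,i_k$ and distinct columns $a_0=l,a_1,\dots,a_k=j$. The monomials in this sum are orthonormal, so $E\|N_k\|_F^2=q\kappa^k+o(n)$. Each occurs exactly once in the expansion of $(S^k)_{lj}$, and is orthogonal to every other monomial of degree at most $2k$. Hence $N_k$ is, entry by entry, an orthogonal projection of $f_k(S)$, and
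$$
E\|f_k(S)-N_k\|_F^2=E\operatorname{tr}f_k(S)^2-E\|N_k\|_F^2=o(n).
$$
Both $\Pi$ and $\Pi^*$ fix $N_k$ and annihilate $f_k(S)-S^k$. Therefore
$$
E\|f_k(S)-\Pi S^k\|_F^2+E\|f_k(S)-\Pi^*S^k\|_F^2=o(n).\tag{A.1}
$$

*Step 2: two likelihood identities.* On complex symmetric matrices with $\|A\|<1/4$, the map $A\mapsto L_A$ is holomorphic with values in $L_2$. Gaussian integration and analytic continuation give
$$
E(L_AL_B)=\det(I-AB)^{-n/2}.\tag{A.2}
$$
Furthermore,
$$
\partial_{t_1}\cdots\partial_{t_k}L_{\sum t_rA_r}\big|_{t=0}=\Pi\prod_{r=1}^k\tfrac n2\operatorname{tr}(A_rS).\tag{A.3}
$$
Indeed, the derivative is a polynomial in $Z$ whose leading part is the displayed product. It is orthogonal to every polynomial $Q$ of degree below $2k$, because $E(L_AQ)$ is then a polynomial in $A$ of degree below $k$.

*Step 3: a chain of random directions.* Put $y_0=n^{-1/4}\Gamma^{-1/2}e_l$ and $y_k=n^{-1/4}\Gamma^{-1/2}e_j$. Let $y_1,\dots,y_{k-1}$ be independent and uniform on $\{\pm q^{-1/2}\}^q$. For $t\in\mathbb C^k$, define
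$$
A(t)=\sum_{r=1}^kt_r(y_{r-1}y_r'+y_ry_{r-1}'),\qquad\Phi(t)=E_yL_{A(t)} .
$$
Note that $\|A(t)\|_F\le C\max|t_r|$.

Let $\tilde y$ be an independent copy of $y$, with corresponding matrix $\tilde A$, and let $O=(y_a'\tilde y_b)_{0\le a,b\le k}$. The entries of $\sqrt n\,O$ are uniformly sub-Gaussian. They are bounded when both vectors are endpoints, and otherwise Hoeffding's inequality applies.

If $\max|t_r|\le\theta_0$, then $A(t)\tilde A(\bar t)$ has at most $k+1$ nonzero eigenvalues, each of modulus at most $4\theta_0^2\|O\|^2$. For a small enough constant $\theta_0$, (A.2) therefore gives
$$
\|\Phi(t)\|_2^2\le E\exp\{4(k+1)\theta_0^2\,n\|O\|^2\}\le C,
$$
uniformly in $n,l,j$. Cauchy's estimates now show that, for $\theta\le\theta_0/2$,
$$
\Big\|(2\theta)^{-k}\sum_{\varsigma\in\{\pm1\}^k}\varsigma_1\cdots\varsigma_k\,\Phi(\theta\varsigma)-\partial_{t_1}\cdots\partial_{t_k}\Phi(0)\Big\|_2\le C\theta^2,\tag{A.4}
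$$
because the signed sum retains only the Taylor terms that are odd in every variable.

By (A.3) and $Ey_ry_r'=I/q$ for $0<r<k$, the derivative in (A.4) equals
$$
n^{k-1/2}q^{1-k}\{\Gamma^{-1/2}(\Pi S^k)\Gamma^{-1/2}\}_{lj}.
$$
Let $\tilde F_{lj}$ be the difference quotient in (A.4) multiplied by $n^{1/2-k}q^{k-1}\asymp n^{-1/2}$. It is a signed mixture of the $L_A$ with total variation at most $C\theta^{-k}n^{-1/2}$. By (A.1) and (A.4),
$$
E\|\tilde F-F_k\|_F^2\le C\theta^4n+o(n).
$$
A small fixed $\theta$ gives (i).

*Step 4: chains of coordinates.* Let $\Gamma=I$ and $l\ne j$. For each path $a=(a_0=l,\dots,a_k=j)$ with distinct vertices, repeat Step 3 with $y_r=n^{-1/4}e_{a_r}$. Now $O=n^{-1/2}I$, so (A.4) holds again. The derivative is $n^{k/2}\Pi\prod_rS_{a_{r-1}a_r}$.

Let $\tilde F_{lj}$ be $n^{-k/2}$ times the sum of the difference quotients over all these paths, and put $\tilde F_{ll}=0$. Then $\mathcal M\le\theta^{-k}q^{k+1}n^{-k/2}$, and the support conditions in (iii) hold. The same combination of the derivatives is $(\Pi^*S^k)_{lj}$.

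It remains to add up the errors in (A.4). The error for a path depends only on the columns on that path. Integrating out one such column from $L_{A(t)}$ removes all dependence on the adjacent variables $t_r$, and so annihilates the error. Thus errors for paths with different vertex sets are orthogonal. The squared error in each entry is at most $C\theta^4(k-1)!\,q^{k-1}n^{-k}=O(\theta^4/n)$. Together with (A.1), this proves (iii). ∎

#### Higher-order constraints

Put $\xi=n^{-1/2}\mathbf W'\mathbf R$, $\zeta=n^{-1/2}\mathbf W'\tilde{\boldsymbol\epsilon}$ and
$$
G_k=n^{-1/2}\xi'F_k\zeta=n^{-3/2}\,\mathbf R'Zf_k(S)Z'\tilde{\boldsymbol\epsilon}.
$$

**Lemma 3.** *We have $E(\vartheta G_k)\to0$ in each of the following cases: under Theorem 1(i) with $v\ge1$ and $k=0$; under Theorem 1(i) with $v\ge3/2$ and any fixed $k$; and under Theorem 2(i) with $k\le2v-2$.*

*Proof.* Fix a small $h>0$ and take the measures of Lemma 2. Use part (ii) if $k=0$, and otherwise part (i) for Theorem 1 and part (iii) for Theorem 2. In every case $b_n\mathcal M\to0$.

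*Step 1: alternatives.* For $l,j\notin J$, $A$ in the support of $\Lambda_{lj}$ and $a_1,a_2\in\{\pm h\}$, modify $P_n$ in three stages.

1. Replace the covariance matrix of $W$ by $\Gamma^A=\Gamma^{1/2}(I+A)\Gamma^{1/2}$.
2. Tilt the law of $(T,X)$ by $\exp(a_1n^{-1/2}RW_l)$.
3. Add $a_2n^{-1/2}\sigma_t^2\chi_tW_j$ to $Y(t)$.

Here $R$ and $W$ remain the functions of $(T,X)$ defined under $P_n$.

The laws of $(T,X)$ allowed by Assumption 1 are exactly those with density proportional to $\exp(c_1t+c_2'x+t\gamma'x-x'\Omega x/2)$, and stages 1 and 2 preserve this form. Stage 1 leaves $\gamma$ unchanged and moves $\Omega$ by $O(h)$ in operator norm. Stage 2 moves both by $O(n^{-1/2})$, and leaves $\gamma$ supported on $J\cup\{l\}$. It tilts the marginal law of $(T,X_J)$ by $\exp\{h^2\Gamma^A_{ll}R^2/(2n)\}$. Stage 3 moves $\eta_t$ by $O(n^{-1/2})$ and leaves it supported on $J\cup\{j\}$.

Hence the new DGP is in $\mathcal P_n$ for small $h$ and large $n$. Under Theorem 2(i), the new $\Omega$ differs from $I$ only in a principal block of size at most $|J|+k+2\le s$, so the DGP is in $\mathcal Q_n$.

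After stage 2, the mean of $R$ is $O(1/n)$, and the conditional mean of $W_j$ given $(T,X_J)$ is $a_1n^{-1/2}\Gamma^A_{lj}R$. Stage 3 therefore changes $\tau$ by $O(n^{-2}|\Gamma^A_{lj}|)$.

*Step 2: use of the bias bound.* Let $\hat\Gamma=n^{-1}\sum_i\sigma_{T_i}^2\chi_{T_i}^2W_iW_i'$, where $W_i$ is the $i$th observation of $W$. The likelihood ratio of the alternative is
$$
\mathcal N^{-1}L_A\exp(a_1\xi_l)\exp(a_2\zeta_j-h^2\hat\Gamma_{jj}/2),\qquad \mathcal N=\big[E\exp\{h^2\Gamma^A_{ll}R^2/(2n)\}\big]^n\le C .
$$
Define
$$
\xi^h_l=h^{-1}\sinh(h\xi_l),\qquad\zeta^h_j=h^{-1}\sinh(h\zeta_j)\exp(-h^2\hat\Gamma_{jj}/2).
$$
Sum the expectations of $\vartheta$ under the four alternatives, weighted by the sign of $a_1a_2$. Everything not depending on $a_2$ cancels, which leaves
$$
|E(\vartheta\,\xi_l^hL_A\zeta_j^h)|\le Ch^{-2}\sqrt n\,(b_n+n^{-2}|\Gamma^A_{lj}|).
$$
Integrate against $\Lambda_{lj}$ and sum over $l,j$. We have $b_n\mathcal M\to0$, and either $\mathcal M=O(n^{3/2})$ or $\Gamma^A_{lj}=0$ on the supports. Thus
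$$
E(\vartheta\tilde G)\to0,\qquad\text{where }\tilde G=n^{-1/2}(\xi^h)'\tilde F\zeta^h.\tag{A.5}
$$

*Step 3: comparison of $\tilde G$ with $G_k$.* In this step $C$ does not depend on $h$. Choose a constant $K_1$ so that $\mathcal E=\{\|S\|\le K_1,\ |\mathbf R|^2\le K_1n\}$ has probability at least $1-e^{-n}$.

The coordinates of $\xi,\xi^h,\zeta,\zeta^h$ and $F_k$ have bounded eighth moments. If $A$ has eigenvalues $\lambda_i$, then
$$
EL_A^8=\prod_i\{(1+\lambda_i)^7(1-7\lambda_i)\}^{-n/2}\le e^{Ch^2n}.
$$
Since $\mathcal M$ is polynomial in $n$, Hölder's inequality shows that $\tilde G1_{\mathcal E^c}$ and $G_k1_{\mathcal E^c}$ tend to zero in $L_2$ when $h$ is small.

Given all treatments and covariates, $\zeta\sim N(0,\hat\Gamma)$, and $\|\hat\Gamma\|\le C$ on $\mathcal E$. The conditional expectations of $\zeta^h_j\zeta^h_l$ and $\zeta_j^h\zeta_l$ are $h^{-2}\sinh(h^2\hat\Gamma_{jl})$ and $\hat\Gamma_{jl}$. The conditional second-moment matrix of $\zeta^h-\zeta$ is therefore
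$$
\sum_{r=3,5,\dots}h^{2r-2}\,\hat\Gamma^{\circ r}/r!,
$$
where $\circ r$ denotes the entrywise power. Its norm is at most $Ch^4$ on $\mathcal E$, since $\|\hat\Gamma^{\circ r}\|\le\|\hat\Gamma\|^r$.

Given $(S,\mathbf R)$, left rotation invariance of $Z$ shows that $\xi$ is distributed as $B'u$. Here $u$ is uniform on the unit sphere of $\mathbb R^n$, and $B'B=|\mathbf R|^2\Gamma^{1/2}S\Gamma^{1/2}$. On $\mathcal E$ we have $\|B\|^2\le Cn$, so $\xi$ has a bounded conditional second-moment matrix and uniformly sub-Gaussian coordinates. For any vector $x$, the function $x'(\xi^h-\xi)$ is odd in $u$ and so has mean zero. The Poincaré inequality on the sphere gives
$$
E_u\{x'(\xi^h-\xi)\}^2\le\frac{\|B\|^2}{n-1}\sum_lx_l^2\,E_u\{\cosh(h\xi_l)-1\}^2\le Ch^4|x|^2 .
$$

Now write
$$
\sqrt n(\tilde G-G_k)=(\xi^h)'(\tilde F-F_k)\zeta^h+(\xi^h-\xi)'F_k\zeta^h+\xi'F_k(\zeta^h-\zeta).
$$
Both $\tilde F$ and $F_k$ are functions of $S$. Applying the two conditional bounds in turn yields
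$$
E\{1_{\mathcal E}(\tilde G-G_k)^2\}\le Cn^{-1}\big(E\|\tilde F-F_k\|_F^2+h^4E\|F_k\|_F^2\big)\le Ch .
$$
With (A.5), this gives $\limsup|E(\vartheta G_k)|\le C\sqrt h$. Let $h\to0$. ∎

#### Completion of the proof

Lemma 1 and Cauchy–Schwarz give $E\vartheta^2\ge V_0+o(1)$, which settles $v<1$.

Suppose next that Lemma 3 applies to $G_0,\dots,G_{k-1}$ for some $k\ge1$. Put
$$
c_k=\sum_{r=1}^k\kappa^r,\qquad g(x)=\sum_{r=1}^k(-\kappa)^rf_r^{1/\kappa}(x/\kappa),\qquad \mathcal G=g(ZZ'/n).
$$
Then $g(0)=c_k$. The Marchenko–Pastur facts, applied to $Z'$, give $n^{-1}\operatorname{tr}\mathcal G\to0$ and $n^{-1}\operatorname{tr}\mathcal G^2\to c_k$ in $L_2$. By rotation invariance, given the spectrum, $\mathcal G_{11}$ has mean $n^{-1}\operatorname{tr}\mathcal G$ and variance at most $2n^{-2}\operatorname{tr}\mathcal G^2$. Hence $E\mathcal G_{11}^2\to0$.

Let $H=n^{-1/2}\mathbf R'\mathcal G\tilde{\boldsymbol\epsilon}$. The polynomial $\{g(x)-g(0)\}/x$ is a linear combination of $f_0,\dots,f_{k-1}$. So $H$ equals $c_kn^{-1/2}\sum R_i\tilde\epsilon_i$ plus a fixed linear combination of $G_0,\dots,G_{k-1}$. By Lemmas 1 and 3,
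$$
E(\vartheta H)=c_kV_1+o(1).
$$

Let $H^\circ=n^{-1/2}\sum_{i\ne i'}R_i\mathcal G_{ii'}\tilde\epsilon_{i'}$. Recall that $\mathcal G$ is independent of the centred variables $R_i,\tilde\epsilon_i,\varphi_i$, and that $E(R\tilde\epsilon)=0$. It follows that $\|H-H^\circ\|_2\to0$, that $\|H^\circ\|_2^2=c_kV_1+o(1)$, and that $H^\circ$ is orthogonal to $\sum\varphi_i$. Bessel's inequality gives
$$
E\vartheta^2\ge V_0+c_kV_1+o(1).
$$
For Theorem 1, take $k=1$ if $1\le v<3/2$, and let $k$ be arbitrarily large if $v\ge3/2$. For Theorem 2, take $k=\lfloor2v\rfloor-1$. ∎

### A.2 Proof of Proposition 1

Call an event *negligible* if its probability is smaller than every power of $1/n$, uniformly over the class. By Gaussian hypercontractivity, a polynomial $Q$ of fixed degree $r$ in Gaussian variables satisfies
$$
\mathbb P(|Q|>x\|Q\|_2)\le C\exp(-cx^{2/r}).\tag{A.6}
$$

#### Pilot errors

The event that an arm is too small is negligible. By (A.6), outside another negligible event, $\|\check\Sigma-\Sigma\|_{\max}\le\rho_n$ and each true vector is feasible in its Dantzig problem. The error $d$ of any of these fits then satisfies $\|d\|_1\le2\sqrt s|d|$ and
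$$
|d|^2/K\le d'\Sigma d\le\rho_n\|d\|_1(2+\|d\|_1).
$$
Thus $\|d\|_1\le Cs\rho_n=n^{-1/2+o(1)}$. This applies to $d_t=\eta_t-\hat\eta_t$ and $d_\gamma=\gamma-\hat\gamma$. On $\mathcal Q_n$ it also gives $\|\hat\Omega-\Omega\|\le Cs\rho_n$, since the maximum column $\ell_1$ norm dominates the operator norm of a symmetric matrix.

For every pilot sample, the conditional second moment of $\hat\tau-\tau$ is polynomially bounded. These negligible events therefore do not affect the claims. From now on, condition on a pilot sample with the stated errors and on the treatment indicators.

Write $O_*(a_n)$ for a variable whose $L_r$ norm is uniformly at most $n^{o(1)}a_n$ for every fixed $r$. In particular, $|\hat\delta|$ and $\|\tilde\Sigma\|$ are $O_*(1)$. Put $\hat D=1/\lambda+\Delta^2$.

#### A common decomposition

Let $\beta_t=\hat\delta-\nu_t^{-1}\sum_{i\in I_t}w_iz_i$. Substitution in (4.1) gives
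$$
\hat\tau-\tau=(\eta_1-\eta_0)'(\bar x-EX)+(\bar\epsilon_1-\bar\epsilon_0)-\sum_t\frac{\hat\pi_{1-t}}{\nu_t}\sum_{i\in I_t}w_i\epsilon_i+\sum_t\hat\pi_{1-t}\,d_t'\beta_t,
$$
where $\bar x$ is the overall mean of the main sample and $\bar\epsilon_t$ is the mean error in arm $t$.

Once we average over the treatments, the first three terms are uncorrelated and centred, up to negligible events. The weights are exchangeable. Hence the bias is controlled by $E(d_t'\beta_t)$, and the cost is at most $c+o(1)$ provided that
$$
Ew_1^2\le\Delta^2+c\hat D+o(1),\qquad E(d_t'\beta_t)^2=o(1/n).\tag{A.7}
$$

In cases (a)–(c), $w_i=z_i'w$ for a vector $w$ that is symmetric in the $z_i$, and $w'\hat\Sigma w=O_*(1)$. Then $Ew_1^2=E(w'\hat\Sigma w)$. Put $\beta=\hat\delta-\hat\Sigma w$. Given $\hat\delta$ and the unordered set of the $z_i$, those in arm $t$ form a simple random sample. So $d_t'(\beta_t-\beta)$ has conditional mean zero and conditional variance at most
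$$
\nu_t^{-1}(w'\hat\Sigma w)\max_i(z_i'd_t)^2=O_*(n^{-2}).
$$
In these cases we may therefore replace $\beta_t$ by $\beta$.

#### Weights (a) and (c)

For (a), $E(d_t'\beta)=d_t'\Sigma d_\gamma=O_*(1/n)$, $d_t'\beta=O_*(1/n)$ and $Ew_1^2=\Delta^2+o(1)$.

For (c), $\beta=0$, and the mean of the inverse Wishart distribution gives
$$
Ew_1^2=\frac{\nu}{\nu-p-1}\Big(\Delta^2+\frac pm\Big)=\Delta^2+\frac{\kappa}{1-\kappa}\hat D+o(1).
$$

#### Weights (b)

*Feasibility.* For bounded deterministic vectors $a,b$, the following hold with error $O(n^{-1/2})$ in every $L_r$:
$$
\begin{gathered}
a'\hat\Sigma b\approx a'\Sigma b,\qquad a'\hat\Sigma\Omega\hat\Sigma b\approx(1+\kappa_n)a'\Sigma b,\\
a'\hat\delta\approx a'\hat\Sigma\Omega\hat\delta\approx a'\delta,\qquad\lambda\hat\delta'\Omega\hat\delta\approx\lambda\Delta^2+\kappa_n .
\end{gathered}
$$
For the second, whiten and polarise, and note that when $\Sigma=I$ we have $|\hat\Sigma e_1|^2=\hat\Sigma_{11}^2+\hat\Sigma_{11}\chi^2_{p-1}/\nu$. The others follow from Gaussian moments and the independence of $\hat\Sigma$ and $\hat\delta\sim N(\delta,\Sigma/m)$.

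Entry by entry, it follows that
$$
\tilde\Sigma\Omega\tilde\Sigma\approx(1+\kappa_n)\Sigma+\lambda(2+\lambda\Delta^2+\kappa_n)\delta\delta',\qquad\tilde\Sigma\gamma\approx(1+\lambda\Delta^2)\delta .
$$
Let $M^*=(\Sigma+\lambda\delta\delta')^{-1}=\Omega-\lambda\gamma\gamma'/(1+\lambda\Delta^2)$. Then $\|M^*\|\le K$ and $\tilde\Sigma M^*\tilde\Sigma\approx(1+\kappa_n)\tilde\Sigma$ entrywise.

Since $M^*\tilde\Sigma$ is a bounded-rank perturbation of $\Omega\hat\Sigma$, the two normalised traces in (4.2) equal $\kappa_n$ and $\kappa_n(1+\kappa_n)$ with the same accuracy. All these errors are Gaussian polynomials of degree at most four. By (A.6), $M^*$ satisfies (4.2) outside a negligible event, and hence so does $M$.

*An integration by parts formula.* Let
$$
u_0=\hat\delta-\hat\Sigma\gamma=(1+\lambda\hat\delta'\gamma)\hat\delta-\tilde\Sigma\gamma.\tag{A.8}
$$
Let $\psi(\hat\delta,\tilde\Sigma)$ be a polynomial in $\hat\delta$ whose coefficients are polynomially bounded measurable functions of $\tilde\Sigma$. Let $\nabla$ act on the first argument. We claim that
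$$
E(\psi u_0)=m^{-1}E(\hat\Sigma\nabla\psi).\tag{A.9}
$$
Put $z_0=\sqrt m\,\hat\delta$. The joint density of $z_0,z_1,\dots,z_\nu$ is $\exp(\sqrt m\,\gamma'z_0)$ times a function of $\nu\tilde\Sigma=\sum_{i\ge0}z_iz_i'$. The rotation
$$
(z_0,z_i)\mapsto(z_0\cos\theta+z_i\sin\theta,\ z_i\cos\theta-z_0\sin\theta)
$$
preserves $\tilde\Sigma$ and Lebesgue measure. Apply it in the integral $E(\psi z_i)$ and differentiate at $\theta=0$. This gives
$$
E\{m^{-1/2}z_iz_i'\nabla\psi-\psi z_0+\sqrt m\,\psi z_iz_i'\gamma\}=0.
$$
Averaging over $i$ proves (A.9). No smoothness in $\tilde\Sigma$ is needed, so the formula applies to expressions involving $M$.

Let the vector $a$ and the symmetric matrix $B$ be such functions of $\tilde\Sigma$, with norms $O_*(1)$. Put $Q=(a+B\hat\delta)'u_0-\operatorname{tr}(\hat\Sigma B)/m$. By (A.9), $EQ=0$ and
$$
EQ^{2r}=(2r-1)m^{-1}E\{Q^{2r-2}(a+B\hat\delta)'\hat\Sigma\nabla Q\}.
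$$
Since $|\nabla Q|=O_*(1)$, Hölder's inequality gives $Q=O_*(n^{-1/2})$. Using also (A.8), we obtain $E(a'u_0)=0$ and, with errors $O_*(n^{-1/2})$,
$$
a'u_0\approx0,\qquad\lambda\hat\delta'Bu_0\approx\frac{\operatorname{tr}(\tilde\Sigma B)}\nu,\qquad u_0'Bu_0\approx\hat D\,\frac{\operatorname{tr}(\tilde\Sigma B)}\nu.\tag{A.10}
$$
As $u=u_0+\hat\Sigma d_\gamma$, (4.2) and (A.10) show that $\hat\kappa=\kappa_n+O_*(n^{-1/2})$.

*Bias.* The definition of $\hat\kappa$ gives the exact identity $\beta=\{(1+\hat\kappa)I-\tilde\Sigma M\}u$. Put $a=\{(1+\kappa_n)I-M\tilde\Sigma\}d_t$. This is a function of $\tilde\Sigma$ with $|a|=O_*(n^{-1/2})$, and (4.2) gives $\|\tilde\Sigma a\|_\infty=O_*(1/n)$. We have
$$
d_t'\beta=a'u_0+(\hat\kappa-\kappa_n)d_t'u+a'\tilde\Sigma d_\gamma-\lambda(a'\hat\delta)(\hat\delta'd_\gamma).\tag{A.11}
$$
By (A.10), $a'u_0$ and $d_t'u$ are $O_*(1/n)$. By (A.8) and $\|\gamma\|_1\le K\sqrt s$,
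$$
(1+\lambda\Delta^2)a'\hat\delta=a'u_0+a'\tilde\Sigma\gamma-\lambda(\hat\delta'\gamma-\Delta^2)a'\hat\delta=O_*(1/n).
$$
So the last three terms of (A.11) are $O_*(n^{-3/2})$, while the first has mean zero and is $O_*(1/n)$. This proves the bias bound and the second part of (A.7).

*Variance.* By (A.10) and (4.2), up to $O_*(n^{-1/2})$,
$$
\hat\gamma'\hat\Sigma\hat\gamma=\Delta^2,\qquad\hat\gamma'\hat\Sigma Mu=-\kappa_n\Delta^2,\qquad u'M\hat\Sigma Mu\le\kappa_n(1+\kappa_n)\hat D-\kappa_n^2/\lambda .
$$
Here we substituted $\hat\Sigma=\tilde\Sigma-\lambda\hat\delta\hat\delta'$ in the last two expressions. To the same accuracy,
$$
w'\hat\Sigma w\le(1-\kappa_n^2)\Delta^2+\kappa_n(1+\kappa_n)\hat D-\kappa_n^2/\lambda=\Delta^2+\kappa_n\hat D .
$$
This is the first part of (A.7) with $c=\kappa$.

#### Weights (d)

By independence, $Ew^{(i)}=\gamma-(I-\hat\Omega\Sigma)^kd_\gamma$. Hence
$$
|E(d_t'\beta_t)|=|d_t'\Sigma(I-\hat\Omega\Sigma)^kd_\gamma|\le n^{-1-k/2+o(1)}.
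$$

For the variance, let $\Xi_i=\Sigma^{-1/2}z_iz_i'\Sigma^{-1/2}-I$. For fixed vectors $a,b$,
$$
E|\Xi_ia|^2=(p+1)|a|^2,\qquad E(b'\Xi_ia)^2\le2|a|^2|b|^2.
$$
Let $\mathcal C$ be an average of $B_0\Xi_{i_1}B_1\cdots\Xi_{i_r}a$ over a set of order $n^r$ tuples of distinct indices. Here the $B_j$ are deterministic and $a$ is independent of the $\Xi_i$. Terms with different index sets are orthogonal, so
$$
E|\mathcal C|^2\le C\,E|a|^2\prod_j\|B_j\|^2,\qquad E(b'\mathcal C)^2\le \frac Cn|b|^2E|a|^2\prod_j\|B_j\|^2\quad(r\ge1).\tag{A.12}
$$

Put $x=\Sigma^{-1/2}(\hat\delta-\delta)\sim N(0,I/m)$ and $\tilde\gamma=\Sigma^{1/2}\gamma$. Let $\mathcal U_r$ be the average of $\Xi_{i_1}\cdots\Xi_{i_r}$ over distinct indices different from $i$, with $\mathcal U_0=I$. Expand $\Sigma^{1/2}w^{(i)}$ in the $\Xi$'s and apply (A.12) to every term containing a pilot error. This gives
$$
\Sigma^{1/2}w^{(i)}=\tilde\gamma+\sum_{r=1}^k(-1)^{r-1}(\mathcal U_{r-1}x-\mathcal U_r\tilde\gamma)+o_{L_2}(1),
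$$
and the displayed terms are mutually orthogonal.

We claim that $E|\mathcal U_ra|^2=\{\kappa^r+o(1)\}|a|^2$. The left side equals $\{1+o(1)\}n^{-r}$ times the sum, over permutations $\varsigma$ of $\{1,\dots,r\}$, of
$$
E(a'\Xi_r\cdots\Xi_1\Xi_{\varsigma(1)}\cdots\Xi_{\varsigma(r)}a).
$$
The identity permutation contributes $(p+1)^r|a|^2$.

If $\varsigma(1)\ne1$, expand using $E\{(\Xi_i)_{ab}(\Xi_i)_{cd}\}=1_{a=c,\,b=d}+1_{a=d,\,b=c}$. No two adjacent factors coincide, so each of the $2r-1$ inner summation indices is tied to another index. The two outer indices are tied to each other, and at most $r-1$ other sums remain free. The contribution is thus $O(p^{r-1})|a|^2$. If $\varsigma(1)=1$ but $\varsigma$ is not the identity, integrate out $\Xi_1^2$ and use induction to obtain the same bound. This proves the claim.

Since $E|x|^2=\kappa_n/\lambda$, it follows that
$$
Ew_1^2=E|\Sigma^{1/2}w^{(1)}|^2=\Delta^2+\hat D\sum_{r=1}^k\kappa^r+o(1).
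$$

Finally,
$$
d_t'\beta_t=d_t'\hat\delta-\nu_t^{-1}\sum_{i\in I_t}d_t'\Sigma^{1/2}(I+\Xi_i)\Sigma^{1/2}w^{(i)} .
$$
After expansion, each random term is either linear in $x$ with deterministic coefficients, or an average of terms covered by the second bound in (A.12). Hence $\operatorname{Var}(d_t'\beta_t)=O(|d_t|^2/n)=o(1/n)$. This verifies (A.7) with $c=\kappa+\dots+\kappa^k$. ∎

### A.3 Proof of Corollaries 1 and 2

The proof of Theorem 1(i) applies along any subsequence. If $nb_n\to0$ along a subsequence, the cost in Corollary 1(i) is at least $\kappa-o(1)$ there. If $\kappa\ge1$ and $n^{3/2}b_n\to0$ along a subsequence, the cost in Corollary 1(ii) diverges there. Both contradict the hypotheses. Weights (a) and (b) attain the two orders.

For Corollary 2, note that
$$
nL\,E(\bar\tau-\tau)^2=n\operatorname{Var}(\hat\tau)+nL(E\hat\tau-\tau)^2 .
$$
The upper bound follows from Theorem 1(ii) with $v=(1+\ell)/2$. Conversely, suppose the supremum is bounded along a subsequence. Then $b_n=O(n^{-(1+\ell)/2})$ along it. Since $\ell>0$ and $\ell\notin\{1,2\}$, there is $v\in[1/2,(1+\ell)/2)$ with $c(v)=c\{(1+\ell)/2\}$. Apply Theorem 1(i) with this $v$ to an interior sequence with $\Sigma=I$. ∎

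## References

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80.

Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

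Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* 35.

Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.

Chetverikov, D., Sørensen, J. R.-V. and Tsyvinski, A. (2026). Triple/double-debiased lasso. arXiv:2603.20134.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Farrell, M. H. (2015). Robust inference on average treatment effects with possibly more covariates than observations. *J. Econometrics* 189.

Feldheim, O. N. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. *Geom. Funct. Anal.* 20.

Janková, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* 46.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

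Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

Jung, A., Schmutzhard, S., Hlawatsch, F., Ben-Haim, Z. and Eldar, Y. C. (2014). Minimum variance estimation of a sparse vector within the linear Gaussian model: an RKHS approach. *IEEE Trans. Inform. Theory* 60.

Kolesár, M., Müller, U. K. and Roelsgaard, S. T. (2023). The fragility of sparsity. arXiv:2311.02299.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* 31.

Kusalik, T., Mingo, J. A. and Speicher, R. (2007). Orthogonal polynomials and fluctuations of random matrices. *J. Reine Angew. Math.* 604.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.* 18.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21.

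Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Ann. Statist.* 23.

Moosavi, N., Häggström, J. and de Luna, X. (2021). The costs and benefits of uniformly valid causal inference with high-dimensional nuisance parameters. arXiv preprint; published in *Statist. Sci.* 38 (2023).

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*. IMS.
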